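# A Randomized Algorithm for Min-Cost Imperfect Matchings of Many Sizes in Bipartite Graphs with Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a bipartite graph with $m$ edges whose costs are integers of magnitude at most $C$. Ramshaw and Tarjan find a min-cost matching of a prescribed size $s$ in time $O(m\sqrt s\log(sC))$, and a recent flow algorithm does so in near-linear expected time. Each further size then costs a shortest-path search. On a dense graph, the best bound we know for all the sizes $1,\dots,s$ and unrestricted $C$ is still the cubic one of the Hungarian Method.

We compute min-cost matchings of the $q$ consecutive sizes ending at $s$ in expected time $O(m)+\tilde O\big(qs^2/2^{\Omega(\sqrt{\log q})}\big)$, where $\tilde O$ hides a power of $\log(sC)$. For $C$ polynomial in $s$, all sizes together take expected time $O\big(m+s^3/2^{\Omega(\sqrt{\log s})}\big)$. We also prove that, for integer data and error-free randomized algorithms, the exponent 3 can be lowered if and only if it can be lowered for the min-plus matrix product.

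## 1 Introduction

Let $G=(X,Y;E)$ be a bipartite graph with $m\ge1$ edges and no isolated vertices. We borrow the vocabulary of Ramshaw and Tarjan [12]: the vertices of $X$ are *women*, those of $Y$ are *men*, and a matching *marries* the vertices that it covers. Each edge has an integer cost $c(x,y)$ of magnitude at most $C$, where $C>1$. A matching is *min-cost* when no matching of the same size is cheaper.

Let $\nu(G)$ be the largest size of a matching. Given a target $t\ge1$, put $s:=\min(t,\nu(G))$. The first problem below is that of [12], and it is the case $q=1$ of the second.

**Imperfect Assignments (ImpA)** Given $G$ and $t$, find a min-cost matching of size $s$.

**Ranges of Assignments (RanA)** Given also $q\ge 1$, find a min-cost matching of every positive size $k$ with $s-q<k\le s$.

We may take $q\le s$. Let $D$ be the largest number of edges spanned by $2s$ vertices of $G$, so that $s\le D\le\min(m,s^2)$. We work on a RAM with words of $\Theta(\log(mC))$ bits. Logarithms are binary, and $\tilde O$ hides a factor $\log^{O(1)}(sC)$. Our randomized algorithms never err; only their running times are random.

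### 1.1 Known algorithms for ImpA

The Hungarian Method solves **ImpA** in time $O(ms+s^2\log r)$, where $r:=\min(|X|,|Y|)$ [13]. The algorithm *FlowAssign* of Ramshaw and Tarjan takes time $O(m\sqrt s\log(sC))$ and space $O(m)$ [12, Theorem 20].

General flow algorithms have since overtaken it. They reached almost-linear time, first with randomization [6] and then without it [2], and Wice [17] has reached near-linear expected time. Pruning the graph to $O(s^2)$ edges, as Chen, Guo, and Huang [5] do, and then calling Wice's algorithm solves **ImpA** in expected time $O(m)+\tilde O(\min(m,s^2))$.

The Hungarian Method keeps one advantage: it passes through a min-cost matching of every smaller size. The faster algorithms don't. For **RanA**, we can solve the smallest size quickly, but each further size calls for one run of Dijkstra's algorithm. On an $s\times s$ cost matrix, those runs take time $\Theta(s^2)$ apiece. The parametric algorithms for the whole sequence of sizes [8, 15] are cubic as well.

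### 1.2 Computing matchings of many sizes

Our algorithm *RangeAssign* solves **RanA** in expected time

$$O(m)+\tilde O\Big(q\cdot\min\big(D,\ s^2/2^{\Omega(\sqrt{\log q})}\big)\Big)$$

(Theorem 12). Take an $s\times s$ matrix with $C$ polynomial in $s$, and let $q\ge s^{\epsilon}$ for a fixed $\epsilon>0$. The time per size is then $m/2^{\Omega(\sqrt{\log s})}$, which is less than the time to read the edges. We know of no earlier $o(s^3)$ bound for all sizes that allows arbitrary polynomially bounded costs.

The saving comes from min-plus matrix products, and any polynomial improvement for those products carries over. Exponent $3-\delta$ for the product gives exponent $3-\delta^2/13$ for all sizes. Conversely, an exponent below 3 for all sizes gives one for the product (Theorem 14).

The plan is to solve a few evenly spaced sizes from scratch and to grow a chain of augmentations from each. The chains have different matchings and prices, but they share one cost matrix, so a single matrix product can serve them all. The obstacle is that Dijkstra's search is sequential: an augmenting path may have $\Theta(s)$ edges, and we can't afford one product per edge. Our main tool is a data structure, in Section 6, that carries out the search with few products.

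For a single size, our bound is $O(m)+\tilde O(D)$. This is linear when $D$ is below $m$ by a suitable power of $\log(sC)$, but it gains nothing over [17] when $D=\Theta(m)$. The matrix products help only when the graph has a dense part and $q$ is large, and the algorithm that uses them doesn't keep the linear space bound of *FlowAssign*.

Appendix A credits the ideas that we reuse. Appendix B gives a variant for small costs.

## 2 Prices and two borrowed tools

We use the flow network of [12]. It has a source $\vdash$, a sink $\dashv$, arcs $\vdash\to x$ and $y\to\dashv$ of cost zero, and an arc $x\to y$ of cost $c(x,y)$ for each edge. All capacities are 1. A matching $M$ saturates some arcs and leaves the others idle.

In the *residual digraph* of $M$, an idle arc $v\to w$ gives a *link* $v\Rightarrow w$ of the same cost. A saturated arc $v\to w$ gives a link $w\Rightarrow v$ of the opposite cost. The only link entering a married woman comes from her husband.

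Given prices $p$ at the nodes, the *length* of a link $v\Rightarrow w$ is its cost plus $p(w)-p(v)$. The prices are *proper* when all lengths are nonnegative. By linear programming duality, $M$ is min-cost just when it has proper prices.

**Prop 1** (Wice [17, Theorem 2.1], applied to this network). *Consider a bipartite graph with $N$ vertices and edges in all, and with integer costs of magnitude at most $C$. Given $k\le N$, we can find a min-cost matching of size $k$ with proper integer prices, or learn that there is none, in expected time $N\log^{O(1)}(NC)$.*

By binary search on $k$, the same bound covers **ImpA**.

The *min-plus product* of matrices $A$ and $B$ has the entries $\min_j(A_{ij}+B_{jk})$. The next result is the core of Williams's all-pairs shortest-path algorithm [18], as derandomized by Chan and Williams [4].

**Prop 2** ([18, 4]). *There is a constant $0<\gamma\le1/2$ such that, for $w\le 2^{\gamma\sqrt{\log q}}$, the min-plus product of a $q\times w$ matrix and a $w\times q$ matrix can be computed in time $q^2\log^{O(1)}(2q)$. Entries are added, subtracted, and compared at unit cost.*

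For a constant $0<\delta\le1$, let **MP($\delta$)** be the following statement: the min-plus product of two $w\times w$ integer matrices, with entries of magnitude at most $W$, can be computed without error in expected time $w^{3-\delta}\log^{O(1)}(2wW)$. We assume it only where we say so.

## 3 Shrinking the graph to $O(s)$ vertices

We first find a small vertex cover of the edges that matter.

**Prop 3.** *In time $O(m)$ we can find a set $A$ of edges and a set $U$ of at most $4s$ vertices such that every edge of $A$ touches $U$, and $A$ contains a min-cost matching of $G$ of each size $k\le s$.*

*Proof.* See Appendix C. □

Say that a set $Y^*$ of men *suffices* for a bipartite graph $H$ when every matching of $H$ can be replaced by one that marries the same women, uses only men in $Y^*$, and costs no more.

**Prop 4.** *The men married by a min-cost matching of maximum size suffice.*

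*Proof.* See Appendix C. □

Applying Prop 4 to all of $H$ would be too slow. The routine *Trim*, in Figure 1, applies it only to subgraphs with few men.

```
Trim(H)                          [H has r′ women and m′ edges]
  if m′ = 0 then return ∅ fi;
  for each woman x in turn do
    b(x) := 2 + ⌊2r′·deg(x)/m′⌋;
    x claims her b(x) cheapest unclaimed neighbors (all, if fewer);
  od;
  P := the claimed men;
  M₀ := a min-cost matching of maximum size among all edges touching P;
  Z := the women x who claimed b(x) men, all of them married in M₀;
  return (the men married in M₀) ∪ Trim(H on Z and the men outside P);
```
Figure 1: Finding a small set of men that suffices

**Prop 5.** *Trim returns at most $2r'$ men, and they suffice for $H$. At depth $j$ of its recursion, it solves one instance of **ImpA** with at most $r'/2^j$ women and $4r'/2^j$ men. Its other work takes time $O(r'+m')$.*

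*Proof.* See Appendix C. □

Run *Trim* on the edges of $A$ that join $U\cap X$ to $Y\setminus U$. Run it again, with the sexes exchanged, on those that join $U\cap Y$ to $X\setminus U$. The *kernel* consists of $U$, the two sets returned, and the edges of $A$ among these vertices.

**Corollary 6.** *The kernel has at most $12s$ vertices and $O(D)$ edges. It contains a min-cost matching of $G$ of each size $k\le s$, and it can be built in expected time $O(m)+\tilde O(D)$.*

*Proof.* There are at most $3|U|$ vertices. Take a min-cost matching inside $A$. Its edges that leave $U$ form one matching in each of the two trimmed graphs, and Prop 5 replaces both.

Any $O(s)$ vertices can be split into $O(1)$ groups of at most $s$, and any two groups span at most $D$ edges. So the kernel and each instance solved by *Trim* have $O(D)$ edges. We solve those $O(\log(2s))$ instances by Prop 1. □

**Corollary 7.** ***ImpA** can be solved in expected time $O(m)+\tilde O(D)$. It can also be solved deterministically in time $O(m+D\sqrt s\log(sC))$ and space $O(m)$.*

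*Proof.* Solve **ImpA** on the kernel. For the second bound, use *FlowAssign* throughout in place of Prop 1. Its time bounds within *Trim* decrease geometrically with the depth. □

For example, if every man has degree at most $\Delta$, then $D\le 2s\Delta$, however large the women's degrees may be.

## 4 Starting *RangeAssign*

Solving **ImpA** on the kernel tells us $s$. From now on we work in the kernel, padded with isolated vertices to $n$ women and $n$ men, where $n$ is a power of two with $s\le n=O(s)$. We store its costs in a matrix.

Figure 2 shows the algorithm. It has integer parameters $\rho$, $g$, and $h$, to be chosen in Section 7, with

$$1\le\rho\le g\le h\le q/\rho^3 .$$

The factor that we aim to save is $\rho$.

```
RangeAssign(G, t, q)
  build the kernel and find s;
  for each anchor size k = s−q+1, s−q+1+ρ, s−q+1+2ρ, … up to s do
    compute a min-cost matching of size k, with proper prices;
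    start a chain that augments it up to size min(k+ρ−1, s),
      writing out each matching on the way;
  od;
  run the chains side by side, serving their scans in shared rounds;
```
Figure 2: An outline of *RangeAssign*

The $\lceil q/\rho\rceil$ anchors come from Prop 1. We normalize their prices by setting $p(v)$ to minus the least cost of a residual path, possibly empty, that ends at $v$. Given proper prices, one ordinary Dijkstra search finds these values in time $O(n^2)$. The new prices are proper integers in $[0,2nC]$. Altogether, the anchors take expected time $\tilde O(qn^2/\rho)$.

## 5 Augmenting within a chain

Suppose that a chain holds a matching of size less than $s$, with proper integer prices. Its residual digraph has a path from $\vdash$ to $\dashv$. We change the prices, keeping them proper, until some such path has length zero. Augmenting along that path reverses only links of length zero, so the prices stay proper and the larger matching is min-cost.

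### 5.1 Rounding the lengths

The *rounded length* of a link of length $\ell$ is $\hat\ell:=0$ if $\ell=0$, and otherwise the largest power of two not exceeding $\ell$. Thus $\ell/2\le\hat\ell\le\ell$.

A *pass* runs Dijkstra's search from $\vdash$ on the rounded lengths, stopping when it settles $\dashv$. Let $d(v)$ be the rounded distance to $v$, and put $d'(v):=\min(d(v),d(\dashv))$. The pass ends by raising each price $p(v)$ by $d(\dashv)-d'(v)$.

**Prop 8.** *Throughout a chain, the prices remain proper integers in $[0,6nC]$. Each augmentation needs $O(\log(nC))$ passes.*

*Proof.* For a link $v\Rightarrow w$ we have $d'(w)\le d'(v)+\hat\ell$. Its new length is therefore $\ell+d'(v)-d'(w)\ge\ell-\hat\ell\ge0$.

A pass leaves $p(\dashv)$ alone and raises no price by more than it raises $p(\vdash)$. A simple path from $\vdash$ to $\dashv$ has cost at most $2nC$ and nonnegative length. So $p(\vdash)\le p(\dashv)+2nC\le4nC$ after each pass. Hence no price rises by more than $4nC$ in the whole chain.

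Let $L$ be the true distance from $\vdash$ to $\dashv$, an integer that is at most $4nC$. A pass lowers $L$ by $d(\dashv)\ge L/2$. After $O(\log(nC))$ passes we have $L=0$. The next pass finds a path of rounded length zero, and that path has true length zero. □

### 5.2 From a pass to neighbor reports

Let $H$ be a bipartite graph on our women and men in which adjacency can be tested in constant time. A *reporter* for $H$ maintains a set of *live* men, initially all of them, under two operations:

- *remove*$(T)$ removes the men of $T$ from the live set.
- *report*$(x)$ returns the live neighbors of $x$ and removes them. It is called at most once for each woman.

Given the prices at the start of a pass, define the graphs

$$H_a:=\{(x,y)\text{ an edge of the kernel}: c(x,y)+p(y)<p(x)+2^a\}$$

for $a=0,1,\dots$, up to the first $a$ with $2^a>7nC$.

**Prop 9.** *A pass can be carried out with one reporter for each $H_a$ and $\tilde O(n)$ other work. The sequence of operations on each reporter is determined by the matching and prices at the start of the pass.*

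*Proof.* Only $O(n)$ links don't lead from a woman to a man, and we handle those in the usual way. In every reporter, the live men are the unsettled men.

When a woman $x$ is settled, we queue an event $(x,a)$ with key $d(x)+\lfloor2^{a-1}\rfloor$, for each $a$. When that event leaves the queue, we call *report*$(x)$ on $H_a$. The men returned are settled at that key, with parent $x$, and are removed from the other reporters.

This is Dijkstra's search on a multigraph in which each edge of $H_a$ gives a link of length $\lfloor 2^{a-1}\rfloor$. For an idle edge, the shortest of its parallel links has exactly its rounded length. A saturated edge gives spurious links from a woman to her husband. These are harmless, since she can be reached only through him.

There are $O(n\log(nC))$ events. We break ties by index and process each reported set in sorted order. The run then depends only on the sets reported, and those are fixed by the specification of *report*. □

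## 6 The reporter

Testing every man at every report would take time $n^2$. To do better, a reporter may ask for help.

Cut the list of men into consecutive *blocks* of width $w$, the last perhaps shorter. A *scan* of a set $T$ of men at width $w$ determines, for each woman and each block, whether she has a neighbor in $T$ within that block. If so, the block is *flagged* for her. We charge the reporter $O(n)$ for requesting a scan and $O(1)$ for each flag that it reads. Section 7 pays for computing the flags. Scans of width $g$ are *narrow*, and those of width $h$ are *wide*.

### 6.1 Guarded, waiting, and filed women

The reporter begins by drawing $\rho g$ men uniformly and independently. These are its *sentinels*. A woman is *guarded* while some live sentinel is her neighbor.

Once she stops being guarded, she probably has few live neighbors, and a narrow scan would confine them to a few narrow blocks. But narrow scans are expensive. So she *waits* until many women need one, and after that scan she is *filed*.

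A waiting woman tries to *hold* $\rho$ live neighbors of her own. Held men are *hot*, and the others are *cold*. If she succeeds, she is *full*, and the removal of those men will pay for a slow report. If she fails, she probably has so few live cold neighbors that a wide scan locates them well enough.

The routine *Update*, in Figure 3, does this bookkeeping. We start with all women marked guarded and all men cold, and we call *Update* once. We call it again at the end of any operation that removes a sentinel, after all removals of that operation.

```
Update
  F := the women marked guarded who have no live sentinel as a neighbor;
  mark the women of F as waiting;
  if more than n/ρ² women are waiting then
    scan the live men at width g;
    each waiting woman records her flagged blocks and becomes filed;
    release all held men, making them cold;
  else
    for each x in F do
      repeat ⌈n/ρ⌉ times, stopping early once x holds ρ men:
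        draw a man uniformly at random;
        if he is a live cold neighbor of x then x holds him fi;
    od;
    scan the live cold men at width h;
    each woman of F records her flagged blocks;
  fi;
```
Figure 3: Reclassifying the women

### 6.2 Answering a report

To answer *report*$(x)$, we test the following men for being live neighbors of $x$.

| State of $x$ | Men tested |
|---|---|
| guarded | all men |
| waiting and full | all men |
| waiting and not full | the hot men and her recorded wide blocks |
| filed | her recorded narrow blocks |

**Prop 10.** *The reporter always answers correctly. It requests at most $\rho^2$ narrow scans and at most $\rho g+1$ wide scans. On any sequence of operations that is independent of its random choices, its expected time is $O(n^2/\rho)$.*

*Proof.* **Correctness.** The live set only shrinks, so a filed woman's blocks continue to contain all of her live neighbors. No man turns from hot to cold while a given woman waits. So each of her live neighbors either is hot now or was live and cold at her wide scan.

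**Scans.** *Update* runs at most $\rho g+1$ times, with one scan each time. A narrow scan files more than $n/\rho^2$ women, and no woman is filed twice.

**Upkeep.** We keep a count of each woman's live sentinel neighbors, in total time $O(n\rho g)$. The same bound covers $O(n)$ work in each call to *Update*, and $\rho g\le n/\rho$. Over the whole run, each woman makes $O(n/\rho)$ draws and reads $O(n/g+n/h)=O(n/\rho)$ flags.

**Guarded women.** A report on a guarded woman removes a sentinel. There are at most $\rho g\le n/\rho$ such reports, each taking time $O(n)$.

**Full women.** Consider the women who are reported on while waiting and full. We claim that the sets they hold are disjoint. Between two consecutive narrow scans, no man is taken twice. And once such a woman has been reported on, her men are no longer live, so nobody takes them after a later narrow scan. Hence there are at most $n/\rho$ such reports, each taking time $O(n)$.

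**Other waiting women.** At the time of a report, at most $n/\rho^2$ women are waiting, so at most $n/\rho$ men are hot. If $x$ finishes her draws without becoming full, let $\beta_x$ be her number of live cold neighbors at that moment. Otherwise let $\beta_x:=0$. A woman who isn't full records at most $\beta_x$ wide blocks.

Let $u_i$ be her number of live cold neighbors just before her $i$th draw, or zero if that draw isn't made. In all cases $u_i\ge\beta_x$. The expected number of men that she takes is $\sum_i\mathbf E[u_i]/n$, and she never takes more than $\rho$. Therefore

$$\frac n\rho\cdot\frac{\mathbf E[\beta_x]}{n}\le\rho .$$

So her wide blocks contribute at most $h\,\mathbf E[\beta_x]\le h\rho^2\le n/\rho$ tests in expectation.

**Filed women.** List the neighbors of $x$ in reverse order of removal, starting with any who are never removed and breaking ties by index. This list is independent of the sentinels, and between operations her live neighbors form a prefix of it.

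Let $\alpha_x$ be the length of the longest prefix that contains no sentinel. When $x$ is filed, she has at most $\alpha_x$ live neighbors, so she records at most $\alpha_x$ narrow blocks. We have

$$\mathbf E[\alpha_x]\le\sum_{j=1}^{n}\Big(1-\frac jn\Big)^{\rho g}\le\frac{n}{\rho g+1}.$$

So her narrow blocks contribute at most $g\,\mathbf E[\alpha_x]\le n/\rho$ tests in expectation.

Summing over the $n$ women completes the proof. □

## 7 Analyzing the performance

### 7.1 Sharing the scans

Suppose that chain $i$, with prices $p_i$, requests a scan of $T_i$ in its graph $H_a$. Put $z_i(y):=p_i(y)$ for $y\in T_i$, and $z_i(y):=\infty$ otherwise. Put $c(x,y):=\infty$ for a missing edge. A block $J$ is flagged for $x$ just when

$$\min_{y\in J}\big(z_i(y)+c(x,y)\big)<p_i(x)+2^a .$$

For a fixed $J$, the left sides for all chains and all women form one min-plus product. After padding, it multiplies a $q\times w$ matrix by a $w\times n$ matrix. A sufficiently large integer of size $O(nC)$ can stand for $\infty$.

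Thus a *round* of $\lceil n/w\rceil$ such products serves one scan of width $w$ for every chain. Let $S(w)$ bound the expected time of a round. Cutting the products into tiles, we get

- $S(w)=\tilde O(qn^2/w)$ for $w\le2^{\gamma\sqrt{\log q}}$, by Prop 2;
- $S(w)=\tilde O(qn^2/w^{\delta})$ for $w\le q$, if **MP($\delta$)** holds.

The chains may want narrow scans at different times, so we schedule them as follows. Run each chain until it finishes or requests a scan. If any wide requests are outstanding, serve them all in one round. Otherwise, serve all the narrow requests in one round. Then repeat.

**Prop 11.** *There are $\tilde O(\rho^3)$ narrow rounds and $\tilde O(\rho^5g)$ wide rounds.*

*Proof.* By Props 8 and 9, a chain uses $O(\rho\log^2(nC))$ reporters. By Prop 10, it makes at most $N_1=\tilde O(\rho^3)$ narrow requests and at most $N_2=\tilde O(\rho^2g)$ wide ones.

A narrow round serves every unfinished chain, so there are at most $N_1$ narrow rounds. Now consider a run of consecutive wide rounds. A chain that isn't served in one of them stays idle for the rest of the run. So any chain served in the last of them was served in all of them, and the run has at most $N_2$ rounds. There are at most $N_1+1$ runs. □

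The reporters for the at most $q$ augmentations take expected time $\tilde O(qn^2/\rho)$ by Prop 10, whose independence assumption is supplied by Prop 9. That bound also covers the anchors, the other work of the passes, and the output. Once the kernel is built, the total expected time is therefore

$$\tilde O\big(qn^2/\rho+\rho^3S(g)+\rho^5g\,S(h)\big).\tag{$*$}$$

**Theorem 12.** *For bipartite graphs with integer costs of magnitude at most $C$, **RanA** can be solved in expected time*

$$O(m)+\tilde O\Big(q\cdot\min\big(D,\ s^2/2^{\Omega(\sqrt{\log q})}\big)\Big).$$

*If **MP($\delta$)** holds, it can also be solved in expected time $O(m)+\tilde O\big(q^{1-\delta^2/13}s^2\big)$.*

*Proof.* The kernel takes expected time $O(m)+\tilde O(D)$. This is within both bounds, since $D\le s^2$.

For the first bound, set

$$\rho:=\big\lfloor2^{\gamma\sqrt{\log q}/10}\big\rfloor,\qquad g:=\rho^4,\qquad h:=\rho^{10}.$$

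Then $h\le2^{\gamma\sqrt{\log q}}\le\sqrt q$, so $\rho^3h\le q$. Each term of $(*)$ is $\tilde O(qn^2/\rho)$, and $n=O(s)$. If the kernel has fewer than $n^2/\rho$ edges, we don't build the matrix. We apply Prop 1 to each size instead. Since the kernel has $O(D)$ edges, this gives the minimum.

For the second bound, set

$$\rho:=\lfloor q^{\delta^2/13}\rfloor,\qquad g:=\lfloor\rho^{4/\delta}\rfloor,\qquad h:=\lfloor(\rho^6g)^{1/\delta}\rfloor .$$

Then $\rho\le g\le h$ and $\rho^3h\le\rho^{3+6/\delta+4/\delta^2}\le\rho^{13/\delta^2}\le q$. Also $g^\delta=\Omega(\rho^4)$ and $h^\delta=\Omega(\rho^6g)$. So each term of $(*)$ is again $\tilde O(qn^2/\rho)$. □

### 7.2 Why min-plus products are needed

Write $f(k)$ for the cost of a min-cost matching of size $k$. These numbers alone can encode a triangle problem.

**Prop 13.** *Consider a complete tripartite graph with parts $I=\{1,\dots,N\}$, $J$, and $K$, each of size $N$, and with integer weights in $[0,W]$. Let $\tau_i$ be the least weight of a triangle through $i\in I$. Put $P:=3W+1$. In time $O(N^2)$ we can build a bipartite graph, with $6N$ vertices per side and costs in $[0,2NP]$, in which*

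$$f(4N+2i-1)=2i(2i-1)P+\tau_i\qquad\text{for all }i\in I.$$

*Proof.* See Appendix C. □

Vassilevska Williams and Williams [16] give a deterministic reduction from the min-plus product to detecting a triangle of negative weight. It shows that, if detection on $N$ vertices with integer weights of magnitude at most $W$ takes time $N^{3-\epsilon}\log^{O(1)}(2NW)$ for some $\epsilon>0$, then **MP($\delta$)** holds for some $\delta>0$.

**Theorem 14.** *For integer data and error-free randomized algorithms, the following are equivalent.*

1. ***MP($\delta$)** holds for some $\delta>0$.*
2. *For some $\epsilon>0$, min-cost matchings of all sizes $1,\dots,s$ can be found in expected time $O(m)+\tilde O(s^{3-\epsilon})$.*

*Proof.* Theorem 12, with $q=s$, shows that 1 implies 2.

Conversely, take an instance of negative-triangle detection. Make three copies of its vertex set, give missing edges a large weight, and add a constant to all weights to make them nonnegative. The numbers $\tau_i$ then decide the instance. By Prop 13, statement 2 computes them, with $m=O(N^2)$ and $s\le6N$. The reduction of [16] now gives statement 1. □

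## A Related work and open problems

The problem of all sizes appears, under the name of incremental assignments, in the longer report of Ramshaw and Tarjan [13].

Kao, Lam, Sung, and Ting [9] speed up unbalanced max-weight matching by adding men in batches and keeping only the married ones. Prop 4 is a form of their exchange principle. They pass all edges through the solver, after at most a pruning to quadratic size. The quotas in *Trim* let us pass only subgraphs with $O(D)$ edges.

Obtaining exact distances from approximate ones by repeated repricing, as in Section 5.1, goes back to Gabow [7] and to Klein and Subramanian [10]. Chan [3] saves time by running many searches side by side in one graph. Larsen and Williams [11] use random probes to tell dense parts of a matrix from sparse ones before calling a fast matrix routine. What we add is the reporter, which lets searches in different residual digraphs share their products.

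Prop 13 follows the pattern of the lower bounds for dynamic problems of Roditty and Zwick [14] and of Abboud and Vassilevska Williams [1], who test one vertex for a triangle at each stage. In our version the graph is static, and every second augmentation undoes the one before it, much as in Zadeh's networks [19].

Several questions remain. Can *RangeAssign* be made deterministic, or made to accept real costs? Is there a similar saving for $q$ sizes that are far apart? And can the loss from $\delta$ to $\delta^2/13$ be reduced? By Prop 13, achieving the time bound of *FlowAssign* for all sizes at once would find minimum-weight triangles in time $N^{2.5}\log^{O(1)}(2NW)$.

## B A variant for small costs

When $C$ is polylogarithmic in $s$, the time bound of *FlowAssign* does extend to all sizes, up to logarithmic factors and with the matchings stored implicitly. The method is the familiar bisection of a convex function.

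**Prop 15.** *In expected time $O(m)+\tilde O(D\sqrt{sC})$ we can build a table from which a min-cost matching of any size $k\le s$ can be read in time $O(s)$.*

*Proof.* Work in the kernel. The function $f$ is convex, being the value of a linear program with integral optima. So the numbers $f(k)-f(k-1)+C$ are nondecreasing nonnegative integers. They sum to at most $2sC$, and hence take $O(\sqrt{sC})$ distinct values.

Starting with $[0,s]$, solve each interval of length at least 2 at an integer midpoint, using Prop 1. If that value lies on the chord, then $f$ is affine on the interval and we stop. Otherwise we recurse on both halves. An interval that gets split has a change of slope in its interior, so each level splits $O(\sqrt{sC})$ intervals.

Consider a final interval $[i,j]$, with slope $\mu$ and min-cost matchings $M_i$ and $M_j$. At least $j-i$ components of their symmetric difference are augmenting paths for $M_i$. Applying one of them to $M_i$ shows that it adds cost at least $\mu$. Undoing it in $M_j$ shows that it adds at most $\mu$. So applying any $k-i$ of them to $M_i$ gives a min-cost matching of size $k$. We store $M_i$ and these paths. □

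## C Deferred proofs

**Proof of Prop 3.** We keep a set $A$ of accepted edges, a maximal matching $L$ of $A$, and a set $B$ of undecided edges. Initially $B=E$.

While $|B|\ge2$, select the $\lceil|B|/2\rceil$ cheapest edges of $B$ in linear time, and extend $L$ greedily with them.

- If the extended matching has fewer than $2t$ edges, keep it and move the selected edges to $A$.
- Otherwise, undo the extension and discard the unselected edges of $B$.

When one edge remains, accept it, and add it to $L$ if possible. The time is a geometric sum, so it is $O(m)$.

Let $U$ be the set of vertices that $L$ marries. It touches every edge of $A$, and $|U|\le2\min(2t,\nu(G))\le4s$.

If any edge was discarded, then the extension undone at the last discard is a matching $L'\subseteq A$ with at least $2t$ edges. No edge of $L'$ costs more than any discarded edge. Suppose that a matching of size $k\le t$ uses a discarded edge. Its other edges touch at most $2k-2$ edges of $L'$, so an untouched edge of $L'$ can replace the discarded one. Repeating this moves the matching into $A$ at no extra cost. □

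**Proof of Prop 4.** Let $M_0$ be a min-cost matching of maximum size, and let $M$ be any matching. Among the matchings that marry the same women as $M$ and cost no more, choose $M'$ to share the most edges with $M_0$.

Suppose that some man is married in $M'$ but not in $M_0$. He is an end of a path in the symmetric difference of the two matchings. The other end can't be a woman, for then the path would augment $M_0$. So it is a man, and switching either matching along the path preserves its set of married women.

Since $M_0$ is min-cost, its edges on the path cost no more than those of $M'$. Switching $M'$ then contradicts the choice of $M'$. □

**Proof of Prop 5.** The quotas $b(x)$ sum to at most $4r'$, so $|P|\le4r'$. The women of $Z$ claimed disjoint sets of men, all married in $M_0$, so $\sum_{x\in Z}b(x)\le r'$. Each quota is at least 2 and at least $2r'\deg(x)/m'$. Hence $Z$ has at most $r'/2$ women, and they have at most $m'/2$ edges.

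With linear-time selection, one level takes time $O(r'+m')$, apart from computing $M_0$. It returns at most $r'$ men of its own. The claims about sizes and time follow.

We prove sufficiency by induction. Given a matching $M$, consider the matchings that marry the same women and cost no more. Choose one, $M'$, with the fewest men outside $P$. By Prop 4, applied to the edges touching $P$, we may assume that all of its men in $P$ are married in $M_0$.

Suppose that $M'$ has an edge $(x,y)$ with $y\notin P$ and $x\notin Z$. Since $y$ was never claimed, $x$ claimed her full quota, and none of those men costs her more than $y$ does. Since $x\notin Z$, one of them is unmarried in $M_0$, and hence in $M'$. Marrying $x$ to him contradicts the choice of $M'$.

So the edges of $M'$ to men outside $P$ lie in the graph of the recursive call. By induction, they can be replaced using only the men that it returns. □

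**Proof of Prop 13.** Take $4N$ nodes: the elements of $J$ and $K$, and two nodes $a_i$ and $b_i$ for each $i\in I$. Each node $v$ gives a *core* woman $v^+$ and a *core* man $v^-$, joined by an edge of cost zero. For $i\in I$, $j\in J$, and $l\in K$, add the edges $(a_i^+,j^-)$, $(j^+,l^-)$, and $(l^+,b_i^-)$. Their costs are the weights of $ij$, $jl$, and $li$.

Add $2N$ *extra* women and $2N$ extra men, each group numbered from 1. Extra number $e$ has a single edge, of cost $eP$:

- extra women $2i-1$ and $2i$ are joined to $a_i^-$ and $b_i^-$, respectively;
- extra men $2i-1$ and $2i$ are joined to $b_i^+$ and $a_i^+$, respectively.

Fix $i$ and put $k:=2i-1$. For the upper bound, marry the first $k$ extras of each sex, at cost $k(k+1)P$. Add the edges $(a_i^+,j^-)$, $(j^+,l^-)$, and $(l^+,b_i^-)$ of a lightest triangle through $i$. Add the zero edges of all untouched nodes. This matching has size $4N+k$ and cost $k(k+1)P+\tau_i$.

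For the lower bound, any matching of size $4N+k$ marries at least $k$ extras of each sex. Unless they are exactly the first $k$ of each, it costs at least $k(k+1)P+P$, and $P>\tau_i$. So a min-cost matching uses exactly those extras, and it therefore marries every core vertex.

In that matching, $a_i^-$ is married to an extra, while the extra man at $a_i^+$ is unused. So $a_i^+$ is married to some $j^-$. Then $j^+$ must be married to some $l^-$, and $l^+$ to some $b_{i'}^-$. If $i'<i$, that man is already married to an extra. If $i'>i$, he is the only available partner of $b_{i'}^+$. So $i'=i$, and the three edges cost at least $\tau_i$. □
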